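# A Data-Rate Theorem and the Least Transmission Fraction for Event-Triggered Control Under Action-Dependent Markov Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$-th moment stabilization of a vector linear plant over a packet-drop channel whose hidden Markov state reacts to the sensor's transmissions. A packet takes one of $m\ge2$ values, and receptions are acknowledged together with the channel state. The process noise has a density and a finite moment of order greater than $p$. Transmission times may depend on the plant state, so they both steer the channel and carry information. For every finite-state channel of this kind, we give a spectral condition that is sufficient for stabilizability and, up to its boundary, necessary over all causal policies. It consists of one test for each real number between one and the plant dimension, and the integer tests alone do not suffice. Under a mixing assumption on the channel, we bracket the threshold by convex programs. For mixing channels that meet the condition, we also find the exact infimum of the transmission fraction over stabilizing policies with shared randomness.

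## I. Introduction

On a link that is affected by its own use, a decision to transmit has three consequences. It may deliver a packet, it changes the future quality of the link, and its timing tells the controller something about the plant. This paper asks which plants can be stabilized when all three effects are exploited, and how rarely the sensor can transmit while doing so.

#### Literature Review

Bose and Tallapragada [1], building on [2], designed an event-triggered policy for the channel considered here. They treat a scalar plant with gain $a$ and real-valued packets. Their design requires $a^2\operatorname{spr}(\mathbf P_1\mathbf E)<1$, in the notation below, and comes with an upper bound on its transmission fraction. They do not characterize stabilizability over all policies or bound the transmission fraction from below. Related use-dependent links are studied in [3] and surveyed in [4].

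Data-rate theorems for finite packets are known for constant [5], i.i.d. [6] and Markov [7], [8] rates. In those models the sensor does not influence the channel, and silence is not a signal. For general channels, Sahai and Mitter [9] reduce stabilization to an operationally defined anytime rate region, for which they give inner and outer bounds. The single-stream anytime capacity is known for certain memoryless channels [10] and Markov rate processes [11]. Timing information has been quantified for noiseless links [12] and for links with delay [13], [14].

We use several existing ideas. The random coding function is Gallager's [15]. List decoding with error-free control messages follows Sahai [10]. Our converse starts from a continuous form of Arıkan's guessing inequality [16], which Bunte and Lapidoth [17] applied to feedback channels, and from Falconer's singular value integral estimate [18]. Adaptive quantizer ranges go back to work such as [5], and serving the largest backlog first is a standard queueing rule.

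#### Contributions

Our first contribution is a data-rate theorem for the model of Section II (Theorem IV.4). It covers vector plants, every moment and unbounded noise, and it assumes nothing about the transition matrices or drop probabilities. Only the boundary of the condition is left undecided. For mixing channels, Theorem IV.5 gives converging upper and lower bounds on the threshold.

Our second contribution is the least transmission fraction for mixing channels that meet the condition, with shared randomness allowed (Theorem V.1). It is the cost of carrying Shannon information, timing included, at the entropy rate of the plant.

Our third contribution is a two-dimensional plant that passes the tests of dimensions $1$ and $2$, yet cannot be stabilized because it fails at dimension $3/2$ (Section VI).

#### Notation

We write $\operatorname{spr}$ for spectral radius, $\mathbf 1$ for the all-ones vector, $\boldsymbol\delta_i$ for the $i$-th basis vector and $x^+=\max\{x,0\}$. The expression $\mathbb E[X;\mathcal A]$ is the expectation of $X$ times the indicator of $\mathcal A$. Logarithms are natural unless marked otherwise. The letter $C$ denotes finite constants that do not depend on time.

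## II. System Description

### A. Plant and Controller Model

The plant is
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf v_k,\qquad \mathbf x_k\in\mathbb R^d,$$
where $(\mathbf A,\mathbf B)$ is stabilizable and $\mathbf x_0$ is known at both ends. Fix $p>0$. The noise is i.i.d., has a density, and has a finite moment of some order greater than $p$. The controller is not restricted to be linear.

Order the eigenvalues $\lambda_l$ of $\mathbf A$ by decreasing modulus, put $h_l=(\log|\lambda_l|)^+$ and $\mathbf h=(h_1,\dots,h_d)$, and assume $h_1>0$. For real $s\in[1,d]$, let
$$\varphi(s)=\sum_{l=1}^d s_lh_l,\qquad s_l=\min\{1,(s-l+1)^+\}.$$
Thus $\varphi$ interpolates the partial sums of $\mathbf h$ linearly, and $\varphi(s)/s\le h_1$.

### B. Channel Model

We use the channel of [1] with finite packets. On timestep $k\ge1$ the sensor chooses $c_k\in\{0,1,\dots,m\}$, where $m\ge2$ and $0$ means silence. Let $t_k=1$ if $c_k\neq0$, and $t_k=0$ otherwise.

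The channel state is $\gamma_k\in\{1,\dots,n\}$. A packet sent in state $j$ is dropped with probability $e_j\in[0,1]$. Independently, $\gamma_{k+1}$ has law $\mathbf P_{t_k}\boldsymbol\delta_j$, where $\mathbf P_0$ and $\mathbf P_1$ are column-stochastic. The channel's randomness is independent of all other sources. We put
$$\mathbf E=\operatorname{diag}(e_j),\qquad \mathbf G_0=\mathbf P_0,\qquad \mathbf G_1=\mathbf P_1\mathbf E.$$

The output is $y_k=(c_k,\gamma_k)$ on a reception and $y_k=\varnothing$ otherwise. In particular, the controller cannot tell a drop from silence. Time $0$ counts as a reception in a known state $\gamma_0$ with $e_{\gamma_0}<1$.

### C. Sensor's Information Pattern

Receptions are acknowledged, so the sensor knows the past outputs. A *policy* chooses $c_k$ from $(\mathbf x_0,\dots,\mathbf x_k,y_1,\dots,y_{k-1},\omega)$ and $\mathbf u_k$ from $(y_1,\dots,y_k,\omega)$. Here $\omega$ is independent shared randomness. A *deterministic* policy does not use $\omega$.

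Once $\omega$ and the noise sequence are fixed, the sensor follows a *strategy* $\sigma$, that is, a map from output strings to symbols. Let $P_i(y|\sigma)$ be the probability of the output string $y$ after a reception in state $i$. Let $\sigma^\eta(y)=\sigma(\eta y)$ be the continuation of $\sigma$ after the string $\eta$.

A *cycle* is the interval between consecutive receptions. The *schedule* of $\sigma$ is the sequence $w\in\{0,1\}^{\mathbb N}$ of transmission decisions that it makes while nothing is received. For a cycle that starts from $i$, define
$$S_i(\tau|w)=\mathbf 1^T\mathbf G_{w_\tau}\cdots\mathbf G_{w_1}\mathbf P_1\boldsymbol\delta_i,$$
$$W_i(\tau,j|w)=w_\tau(1-e_j)\,\boldsymbol\delta_j^T\mathbf G_{w_{\tau-1}}\cdots\mathbf G_{w_1}\mathbf P_1\boldsymbol\delta_i .$$
The first is the probability that the cycle lasts more than $\tau$ steps. The second is the probability that it ends at step $\tau$ in state $j$. The *outage exponent* of the schedule is
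$$\chi_i(w)=\liminf_{\tau\to\infty}-\tau^{-1}\log S_i(\tau|w)\in[0,\infty].$$

### D. Control Objective

A policy is *stabilizing* if $\sup_k\mathbb E|\mathbf x_k|^p<\infty$. Its *transmission fraction* is
$$\mathcal F^\infty=\limsup_{k\to\infty}\frac1k\sum_{l=1}^k\mathbb E\,t_l .$$

## III. Two-Step Design of Transmission Policy

We first state the condition under which the design works. The design then builds nominal codes that deliver one message without error, and combines them into a feedback policy.

### A. The Rate Condition

For $\rho>0$, a probability law $\mu$ and a function $f\ge0$, put
$$\alpha=\frac1{1+\rho},\qquad \|f\|_\mu=(\mathbb E_\mu f^\alpha)^{1+\rho}.$$
Given a set $J$ of channel states and laws $Q=(Q_i)_{i\in J}$ on schedules, define the $J\times J$ matrix
$$\mathbf F(\rho,\theta,Q)_{ji}=m^{-\rho}\sum_{\tau\ge1}\mathrm e^{\theta\tau}\,\|W_i(\tau,j|\cdot)\|_{Q_i}.$$
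A schedule $w$ is *admissible* from $i$ if $\chi_i(w)>ph_1$ and $W_i(\tau,j|w)=0$ for all $\tau$ and all $j\notin J$.

**Definition III.1** (Rate condition). The vector $\mathbf h$ satisfies the *rate condition* if there is a set $J\ni\gamma_0$ with the following property. For every real $s\in[1,d]$, there are finitely supported laws $Q_i$ on admissible schedules, which may depend on $s$, such that
$$\operatorname{spr}\mathbf F\Big(\frac ps,\ \frac{p\,\varphi(s)}s,\ Q\Big)<1. \tag{1}$$

For a scalar plant with gain $a$ and $p=2$, there is a single test. Its matrix has entries
$$m^{-2}\sum_\tau a^{2\tau}\big(\mathbb E_{Q_i}W_i(\tau,j|w)^{1/3}\big)^3 .$$

Assume the rate condition for the rest of this section. For fixed $Q$, admissibility makes $\mathbf F$ continuous near the parameters in (1). We can therefore decrease $\rho$ and increase $\theta$ slightly. By compactness of $[1,d]$, there are finitely many triples $(\rho_r,\theta_r,Q^r)$ with $\operatorname{spr}\mathbf F<1$, and an $\varepsilon>0$, such that every $s$ has an index $r$ with
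$$\rho_r\le p\,(1/s-\varepsilon),\qquad \theta_r\ge p\,(\varphi(s)/s+2\varepsilon). \tag{2}$$

Only finitely many schedules occur. Choose $\bar\theta>ph_1$ below all their outage exponents, and $H\ge2$ with $\mathbb E\,\mathrm e^{\bar\theta\tau}\le H$ for each of them. Decreasing $\theta_r$ and $\varepsilon$ if necessary, we may assume that $\theta_r\le\bar\theta$ and $p(h_1+2\varepsilon)\le\bar\theta$.

### B. The Nominal Codes

Fix one of these schedules for each $i\in J$. A *control cycle* follows that schedule and repeats one bit until it is received. The bit has no effect on the length or final state of the cycle.

Take a triple $(\rho,\theta,Q)$ and $M$ messages. For each message, cycle number and state $i$, draw independently a schedule from $Q_i$ and a uniform symbol from $\{1,\dots,m\}$. In a *coded cycle* starting from $i$, the sensor uses the pair assigned to its message. The *likelihood* $\mathcal L$ of a message is the product, over the coded cycles so far, of the probabilities that its pairs give to the observed outputs. Both ends can compute all likelihoods.

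The code runs in *groups*, each made of $N$ coded cycles and one control cycle. The control bit reports whether fewer than $\Lambda=\lceil\rho\rceil$ other messages are at least as likely as the true one.

- If so, at most $\Lambda$ further control cycles give the position of the true message in the likelihood order, with ties broken by index. The code then stops.
- If this test fails in each of the first $g_{\max}$ groups, the message is sent in $\lceil\log_2M\rceil$ control cycles.

Decoding is error-free, and the code stops at a reception in $J$ that both ends recognize. The number of cycles is bounded, so the duration $T$ satisfies $\mathbb E\,\mathrm e^{\bar\theta T}<\infty$.

**Lemma III.2** (Duration of a nominal code). *Let $0<\theta\le\bar\theta$ and $\operatorname{spr}\mathbf F(\rho,\theta,Q)<1$. For every sufficiently large $N$ there is a constant $C$, independent of $M$, such that for all $M$ and all sufficiently large $g_{\max}$,*
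$$\mathbb E\,\mathrm e^{\theta T}\le CM^\rho$$
*for every message and every initial state in $J$. A deterministic code with this property also exists.*

The proofs of all lemmas are in the Appendix.

### C. The Event-Triggered Policy

Let $\mathbf z_0=0$ and $\mathbf z_{k+1}=\mathbf A\mathbf z_k+\mathbf v_k$. The sensor can compute $\mathbf z_k$, and the controller knows $\mathbf x_k-\mathbf z_k$. Given an estimate $\hat{\mathbf z}_k$, the controller applies $\mathbf u_k=\mathbf L(\mathbf x_k-\mathbf z_k+\hat{\mathbf z}_k)$, where $\operatorname{spr}(\mathbf A+\mathbf{BL})<1$. Then
$$\mathbf x_{k+1}=(\mathbf A+\mathbf{BL})\mathbf x_k-\mathbf{BL}(\mathbf z_k-\hat{\mathbf z}_k)+\mathbf v_k. \tag{3}$$

Split $\mathbb R^d$ into $\mathbf A$-invariant blocks. Block $l$ has dimension $d_l$, and its entries of $\mathbf h$ share one value $h^{(l)}$. Give it a norm in which $\mathbf A$ has norm at most $\mathrm e^{h^{(l)}+\varepsilon}$. On $\mathbb R^d$, use the maximum of the block norms.

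Both ends keep a vector $\boldsymbol\ell\ge0$ of logarithmic error radii, one per block, which is initially zero. For a parameter $\beta>0$, define
$$V(\boldsymbol\ell)=\beta\log\sum_ld_l\mathrm e^{\ell_l/\beta},\qquad s(\boldsymbol\ell)=\sum_ld_l\,\mathrm e^{(\ell_l-\max\boldsymbol\ell)/\beta}\in[1,d].$$
The number $s(\boldsymbol\ell)$ measures how many directions currently have close to the largest uncertainty.

Time is divided into *frames* that start at receptions $0=k_0<k_1<\cdots$. Fix a parameter $K>0$, and let $M=\lceil3^d\mathrm e^K\rceil$ and $\hat{\mathbf z}_0=0$. Frame $\nu$ starts with radii $\boldsymbol\ell=\boldsymbol\ell_\nu$ and proceeds as follows.

1. The sensor finds the least integer $b=b_\nu\ge0$ such that block $l$ of $\mathbf z_{k_\nu}-\hat{\mathbf z}_{k_\nu}$ has norm at most $\mathrm e^{\ell_l+b}$ for every $l$. It sends $b$ in a *header* of at most $2\log_2(1+b)+1$ control cycles, using Elias's prefix code [19].
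2. Let $l^*$ be the first maximizer of $\ell_l$. By the volume bound, $M$ balls of radius $\mathrm e^{\ell_{l^*}+b-K/d_{l^*}}$ cover the error ball of that block. The message is the index of a ball that contains the error. Let $\mathbf c$ be its center.
3. The sensor sends this message with a nominal code that satisfies (2) for $s=s(\boldsymbol\ell)$.
4. With $T_\nu=k_{\nu+1}-k_\nu$, both ends set $\hat{\mathbf z}_{k_{\nu+1}}=\mathbf A^{T_\nu}(\hat{\mathbf z}_{k_\nu}+\mathbf c)$ and
$$\ell_l\leftarrow\big(\ell_l-1_{\{l=l^*\}}K/d_l\big)^++b+(h^{(l)}+\varepsilon)T_\nu .$$

Inside the frame, $\hat{\mathbf z}_k=\mathbf A^{k-k_\nu}\hat{\mathbf z}_{k_\nu}$. The transmission times depend on the plant state through the message.

## IV. Performance Guarantees and Their Optimality

### A. The Drift Estimate

Let $\mathcal H_\nu$ be the history at the start of frame $\nu$, and put $\zeta_\nu=\sum_{t\ge0}\mathrm e^{-\varepsilon t}|\mathbf v_{k_\nu+t}|$. A frame uses no measurement taken after its start, and random codebooks are drawn afresh in each frame. Hence $\zeta_\nu$ is independent of $\mathcal H_\nu$ and the outputs of frame $\nu$ taken together. Its law is fixed and has a finite moment of order greater than $p$.

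The noise added to block $l$ during the frame has norm at most $\mathrm e^{(h^{(l)}+\varepsilon)T_\nu}\zeta_\nu$. Therefore
$$b_{\nu+1}\le1+\log(1+\zeta_\nu). \tag{4}$$
With $\varrho=2\log_2H$, the header length $T^{\rm h}$ and the frame length satisfy
$$\mathbb E[\mathrm e^{\bar\theta T^{\rm h}}|\mathcal H_\nu]\le H(1+b_\nu)^\varrho,\qquad \mathbb E[\mathrm e^{\bar\theta T_\nu}|\mathcal H_\nu]\le C(1+b_\nu)^\varrho, \tag{5}$$
where $C$ may depend on $K$.

For $\tilde p\in(0,p]$, Lemma III.2, (2) and Jensen's inequality show that the code in step 3 satisfies
$$\mathbb E\exp\Big\{\tilde p\Big[\Big(\frac{\varphi(s)}s+2\varepsilon\Big)T-\frac Ks\Big]\Big\}\le C_1\mathrm e^{-\tilde p\varepsilon K},\qquad s=s(\boldsymbol\ell), \tag{6}$$
where $C_1$ does not depend on $K$ or $s$. Define
$$U_\nu=\mathrm e^{\tilde pb_\nu}(1+b_\nu)^\varrho,\qquad Y_\nu=\mathrm e^{\tilde pV(\boldsymbol\ell_\nu)}U_\nu.$$
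The next lemma allows other ways of selecting the code, which we need in Section V.

**Lemma IV.1** (Drift). *Fix $\tilde p\in(0,p]$, $C_1$ and finitely many nominal codes. For all sufficiently large $K$, and then all sufficiently large $\beta$, the following holds. Suppose that step 3 selects a code as a function of $\boldsymbol\ell$, and that (6) holds whenever $\max\boldsymbol\ell\ge D$, where $D\ge K$. Then*
$$\sum_\nu\mathbb E\big[\mathrm e^{\tilde p\varepsilon(k_\nu-k)}Y_\nu;\ k_\nu\le k\big]\le C\quad\text{for all }k. \tag{7}$$
*The constant may depend on $D$, but not otherwise on the selection rule.*

### B. Necessary Conditions

For a law $\mu$ on strategies, let
$$Z_N^i(\mu)=\sum_{|y|=N}\|P_i(y|\cdot)\|_\mu .$$
A *renewal string* is an output string that is empty or ends in a reception. Its *last state* is the state of that reception, or the initial state if the string is empty.

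**Lemma IV.2** (What stability requires of the channel). *Consider a stabilizing policy and a renewal string $\eta$ of positive probability, with length $k$ and last state $i$. Let $\mathcal V$ be a bounded set of positive noise probability on which the noise density is bounded. Let $\mu$ be the law of $\sigma^\eta$, given that $\eta$ occurs and $\mathbf v_k\in\mathcal V$. Then, for every $s\in[1,d]$ and $\rho=p/s$,*
$$\limsup_{N\to\infty}N^{-1}\log Z^i_N(\mu)\le-\rho\,\varphi(s).$$

The next lemma turns this long-horizon statement into a test on one cycle. For $i\in J$, let $\mathcal W_i$ be a Borel set of schedules whose cycles from $i$ cannot end outside $J$. Call $\sigma$ *proper* from $i$ if, for each renewal string $\eta$ with $P_i(\eta|\sigma)>0$ and last state $j$, the schedule of $\sigma^\eta$ lies in $\mathcal W_j$.

**Lemma IV.3** (Reduction to one cycle). *Let $\rho,\theta>0$. Suppose that for each $i\in J$, some law $\mu$ on strategies proper from $i$ satisfies $\limsup N^{-1}\log Z_N^i(\mu)<-\theta$. Then there are finitely supported laws $Q_i$ on $\{w\in\mathcal W_i:\chi_i(w)>\theta\}$ with $\operatorname{spr}\mathbf F(\rho,\theta,Q)<1$.*

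### C. The Data-Rate Theorem

**Theorem IV.4** (Data-rate theorem). *For the system of Section II, with arbitrary $\mathbf P_0$, $\mathbf P_1$ and drop probabilities, the following hold.*

*(a) If $\mathbf h$ satisfies the rate condition, there is a deterministic stabilizing policy.*

*(b) If there is a stabilizing policy, then $\kappa\mathbf h$ satisfies the rate condition for every $\kappa\in(0,1)$.*

The rate condition is preserved when $\mathbf h$ is scaled down. The theorem therefore decides stabilizability at all but at most one point of each ray $\{\kappa\mathbf h:\kappa>0\}$.

*Proof.* **(a)** Use the policy of Section III with deterministic codes, and apply Lemma IV.1 with $\tilde p=p$ and $D=K$. For $k_\nu\le k<k_{\nu+1}$,
$$|\mathbf z_k-\hat{\mathbf z}_k|\le\mathrm e^{(h_1+\varepsilon)T_\nu}\,\mathrm e^{V(\boldsymbol\ell_\nu)+b_\nu}(1+\zeta_\nu),\qquad 1\le\mathrm e^{p\varepsilon(k_\nu+T_\nu-k)}.$$
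Multiply the $p$-th power of the first inequality by the second, take expectations and sum over $\nu$. By (5) and the independence of $\zeta_\nu$, $\mathbb E|\mathbf z_k-\hat{\mathbf z}_k|^p$ is at most a constant times the left side of (7). Stability now follows from (3).

**(b)** Let $J$ consist of the last states of all renewal strings of positive probability. Let $\mathcal W_i$ consist of the schedules with $\chi_i(w)\ge ph_1$ whose cycles cannot end outside $J$.

Apply Lemma IV.2 with $s=1$, and keep only the output $\varnothing^N$. For every $\theta<ph_1$ this gives
$$\mathbb E_\mu\sum_N\big(\mathrm e^{\theta N}S_i(N|w)\big)^\alpha<\infty .$$
Hence $\chi_i(w)\ge ph_1$ for $\mu$-almost every strategy. Countably many sets $\mathcal V$ exhaust the noise law, and there are countably many renewal strings. Together with the definition of $J$, this shows that the policy's strategy is almost surely proper from $\gamma_0$.

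Each law $\mu$ in Lemma IV.2 is thus supported on strategies proper from $i$, and each $i\in J$ has such a law. Lemma IV.3, with $\rho=p/s$ and $\theta=\kappa p\varphi(s)/s$, now gives (1) for $\kappa\mathbf h$. The schedules obtained are admissible for $\kappa\mathbf h$, because $ph_1>\kappa ph_1$. ∎

### D. Computation for Mixing Channels

Call the channel *mixing* if there are $n_0\ge1$ and $c_0>0$ such that every product $\mathbf G_{w_{n_0}}\cdots\mathbf G_{w_1}\mathbf P_{w_0}$ has all entries at least $c_0$. This holds if $\mathbf P_0$ and $\mathbf P_1$ are positive and some $e_j>0$. It also holds for the numerical example in [1].

We use two consequences of mixing.

- **(M1)** If $\chi_i(w)>ph_1$, let $w^*$ be $w$ without its first $n_0$ letters. Then $\mathbf 1^T\mathbf G_{w^*_\tau}\cdots\mathbf G_{w^*_1}\mathbf 1\le S_i(n_0+\tau|w)/c_0$. So $w^*$ has outage exponent above $ph_1$, uniformly over all distributions of the channel state.
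- **(M2)** Neither $\mathbf G_0$ nor $\mathbf G_1$ has a zero row, so all longer products are also positive. A schedule with positive outage exponent therefore transmits infinitely often. Its cycle ends in each state of $J_0=\{j:e_j<1\}$ with positive probability.

Let $\bar P(y|\sigma)$ be the sum over $j$ of the probability of $y$ when the first channel state is $j$. Put
$$Z_N^*(\rho)=\min_\mu\sum_{|y|=N}\|\bar P(y|\cdot)\|_\mu .$$
This is the minimum of a convex function over a finite-dimensional simplex.

**Theorem IV.5** (Threshold of a mixing channel). *For a mixing channel, $\Theta(\rho)=\lim_N-N^{-1}\log Z_N^*(\rho)$ exists, and for every $N\ge1$,*
$$-\frac{\log Z_N^*(\rho)}N\le\Theta(\rho)\le-\frac{\log(c_0Z_N^*(\rho))}{N+n_0}. \tag{8}$$
*The rate condition holds, and the plant can be stabilized, if*
$$\varphi(s)<\frac sp\,\Theta\Big(\frac ps\Big)\qquad\text{for all }s\in[1,d]. \tag{9}$$
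*If the plant can be stabilized, then (9) holds with $\le$.*

*Proof.* For nonempty $y$,
$$\bar P(yy'|\sigma)\le\bar P(y|\sigma)\bar P(y'|\sigma^y),\qquad \bar P(y\varnothing^{n_0}y'|\sigma)\ge c_0\bar P(y|\sigma)\bar P(y'|\sigma^{y\varnothing^{n_0}}).$$
Concatenating independent strategies in the first inequality gives $Z^*_{N+N'}\le Z_N^*Z^*_{N'}$. In the second, tilt $\mu$ by $\bar P(y|\sigma)^\alpha$ for each $y$. This gives $Z^*_{N+n_0+N'}\ge c_0Z^*_NZ^*_{N'}$. Fekete's lemma and iteration yield (8).

Similarly, $P_{\gamma_0}(\varnothing^{n_0}y|\sigma)\ge c_0\bar P(y|\sigma^{\varnothing^{n_0}})$. Hence $c_0Z_N^*\le Z^{\gamma_0}_{N+n_0}(\mu)$, and Lemma IV.2 gives necessity.

Now assume (9). Concatenating independent copies of an optimal law for a long block verifies the hypothesis of Lemma IV.3 for $\rho=p/s$ and $\theta=p\varphi(s)/s$, with all states and schedules allowed. The case $s=1$ supplies the schedule $w^*$ of (M1). For general $s$, take the laws given by the lemma and replace each schedule after its $N$-th letter by $w^*$. The new schedules are admissible. The terms of $\mathbf F$ with $\tau\le N$ are unchanged, and the others sum to at most $C\mathrm e^{\theta N}\max S_i(N|w)$, which tends to zero. Thus (1) holds for large $N$. ∎

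## V. Transmission Fraction

In this section the channel is mixing and the rate condition holds. By (M2), we may take $J=J_0$.

A *stationary cycle law* is a finitely supported law $q$ on pairs $(i,w)$, with $w$ admissible from $i$, such that $j$ has the same law as $i$ when $(\tau,j)$ is drawn from $W_i(\cdot|w)$. Its information rate and its transmission fraction are
$$R(q)=\frac{\log m+I(w;\tau,j\mid i)}{\mathbb E\tau},\qquad f(q)=\frac{\mathbb E[w_1+\dots+w_\tau]}{\mathbb E\tau}.$$
The mutual information term is what the time and state of a reception reveal about the schedule. Let
$$f^*(R)=\inf\{f(q):R(q)>R\}.$$

**Theorem V.1** (Least transmission fraction). *Suppose that the channel is mixing and $\mathbf h$ satisfies the rate condition. Then the infimum of $\mathcal F^\infty$ over all stabilizing policies, with shared randomness allowed, is*
$$f^*(h_1+\dots+h_d).$$

*Proof.* The result follows from three claims.

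*Claim (a): For every stabilizing policy, there are stationary cycle laws $q_k$ with $\liminf R(q_k)\ge\varphi(d)$ and $\limsup f(q_k)\le\mathcal F^\infty$.*

Gallager's inequality [15, Thm. 5.6.3] states that $-\log Z_k^i(\mu)\le\rho I(\sigma;y_1,\dots,y_k)$ when $\sigma$ has law $\mu$. Apply it to Lemma IV.2 with $\eta$ empty and $s=d$. Mutual information is concave in the input law, and $\Pr[\mathbf v_0\in\mathcal V]$ can be taken close to one. For the unconditioned strategy we therefore have
$$I(\sigma;y_1,\dots,y_k)\ge k\varphi(d)-o(k). \tag{10}$$

Complete the cycle in progress at time $k$ by following $w^*$ from time $k+1$. By (M1), this takes bounded expected time. Let $\bar q(i,w)$ be the expected number of cycles that start before time $k$ from state $i$ with schedule $w$. This measure has finite support, and its schedules are admissible.

For a finite measure on pairs $(i,w)$, let $\mathcal I$ be its mass times $\log m+I(w;\tau,j\mid i)$, where the information is computed under the normalized measure. The functional $\mathcal I$ is nonnegative, homogeneous and concave, hence superadditive. Given the earlier cycles, $(\tau,j)$ depends on $\sigma$ only through the current schedule, and the packet adds at most $\log m$ of information. The chain rule over cycles thus bounds the left side of (10) by $\mathcal I(\bar q)$.

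Under $\bar q$, the total duration is $k+O(1)$ and the total number of transmissions is $\sum_{l\le k}\mathbb Et_l+O(1)$. The $j$-marginal minus the $i$-marginal telescopes to a vector $\mathbf r$ with zero sum and $\|\mathbf r\|_1\le2$.

Let $\boldsymbol\Pi$ be the transition matrix of a $w^*$-cycle on $J_0$. It is positive by (M2). Adding a bounded multiple of its stationary vector to $\sum_{t\ge0}\boldsymbol\Pi^t\mathbf r$ gives a bounded vector $\mathbf a\ge0$ with $(\mathbf I-\boldsymbol\Pi)\mathbf a=\mathbf r$. Add mass $a_i$ to $\bar q$ at each pair $(i,w^*)$. The two marginals become equal, $\mathcal I$ does not decrease, and the totals change by $O(1)$. Normalizing gives $q_k$.

*Claim (b): $f^*$ is finite and continuous at $\varphi(d)$.*

The slack in (2) shows that $\kappa\mathbf h$ satisfies the rate condition for some $\kappa>1$. Apply Theorem IV.4 and Claim (a) to a fully actuated plant with exponents $\kappa\mathbf h$. This gives a law $q$ with $R(q)>\varphi(d)$. Mixtures of stationary cycle laws are stationary, and $\mathcal I$ is concave. So $f^*$ is convex and is finite near $\varphi(d)$, which proves the claim.

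Claims (a) and (b) give $\mathcal F^\infty\ge f^*(\varphi(d))$.

*Claim (c): If $R(q)>\varphi(d)$ and $f'>f(q)$, then the infimum of $\mathcal F^\infty$ is at most $f'$.*

Let $Q_i$ be the law of $w$ given $i$, and fix $R$ with $\varphi(d)<R<R(q)$. At $\rho=0$, the matrix $\mathbf F(\rho,\rho R,Q)$ is positive and stochastic, and its stationary vector is the $i$-marginal of $q$. Finite support and exponential tails permit termwise differentiation. The derivative of the Perron root at $\rho=0$ is
$$R\,\mathbb E\tau-\log m-I(w;\tau,j\mid i)<0 .$$
Include the schedules of $q$ when choosing $\bar\theta$ and $H$. For small $\rho_0\in(0,p]$, Lemma III.2 then applies to $(\rho_0,\rho_0R,Q)$. We call the resulting random code the *economy code*.

Take $\varepsilon$ so small that $R(1/s-\varepsilon)\ge\varphi(s)/s+2\varepsilon$ on $[1,d]$. Jensen's inequality shows that the economy code satisfies (6) for every $s$, with $\tilde p=\rho_0$.

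Modify step 3 so that it uses the economy code whenever $\max\boldsymbol\ell<\bar D$, for a threshold $\bar D\ge K$. We apply Lemma IV.1 twice.

- With $\tilde p=p$ and $D=\bar D$, it shows as before that the policy is stabilizing.
- With $\tilde p=\rho_0$ and $D=K$, it gives (7) with a constant independent of $\bar D$.

From now on take $\tilde p=\rho_0$. A frame with $\max\boldsymbol\ell\ge\bar D$ has conditional mean length at most $C(1+b_\nu)\le C\mathrm e^{-\rho_0\bar D}Y_\nu$. By (7), $\sum_\nu\mathbb E[Y_\nu;k_\nu=t]\le C$ for each $t$. The frames of this kind that start before $k$ therefore have expected total length at most $Ck\mathrm e^{-\rho_0\bar D}$.

For the other frames, define the *excess* as the number of transmissions minus $f'$ times the duration. Within a group, the coded cycles follow an ergodic Markov chain with stationary cycle law $q$. Each group thus has conditional mean excess at most
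$$-N(f'-f(q))\mathbb E\tau+C.$$
The header has bounded mean length given $(k_\nu,\boldsymbol\ell_\nu)$, by (4) and the independence of $\zeta_{\nu-1}$. The closing control cycles have bounded mean length when $g_{\max}$ is large. None of these bounds depends on $N$, $K$ or $\bar D$. Every frame contains at least one group. Choosing $N$ large, before choosing $K$, therefore makes the mean excess of each economy frame nonpositive given $(k_\nu,\boldsymbol\ell_\nu)$.

Finally, (5) and (7) show that the last frame to start before $k$ ends at mean time $k+O(1)$. Hence
$$\mathcal F^\infty\le f'+C\mathrm e^{-\rho_0\bar D}.$$
Letting $\bar D\to\infty$ proves the claim and the theorem. ∎

## VI. Examples

We take $p=2$ throughout this section.

#### Perpetual transmission

For a scalar plant and the schedule $111\cdots$, the matrix in (1) is
$$m^{-2}a^2(\mathbf I-\mathbf E)(\mathbf I-a^2\mathbf P_1\mathbf E)^{-1}\mathbf P_1.$$
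The rate condition therefore holds if
$$a^2\operatorname{spr}\big(\mathbf P_1(\mathbf E+m^{-2}(\mathbf I-\mathbf E))\big)<1. \tag{11}$$
This is the condition of [7], [8] for Markov drops. Its left side tends to the quantity $a^2\operatorname{spr}(\mathbf P_1\mathbf E)$ of [1] as $m\to\infty$.

#### Independent drops

Let $n=1$ and $0<e_1<1$. The proof of Theorem IV.5 applies with $n_0=0$ and $c_0=1$, so
$$\mathrm e^{-\Theta(\rho)}=\min_{0\le x\le1}\Big[(1-x+xe_1^{\alpha})^{1+\rho}+m^{-\rho}(1-e_1)x^{1+\rho}\Big].$$
For $\rho=2$, the minimizer is less than one exactly when $m^2e_1^{2/3}<1+e_1^{1/3}+e_1^{2/3}$. In that case the critical scalar gain is
$$1+m\,(1-e_1^{1/3})^{3/2}(1-e_1)^{-1/2}.$$
Otherwise, event triggering does not improve on the threshold in (11). For $m=2$ and $e_1=10^{-3}$, it raises the critical gain from about $2.00$ to about $2.71$.

Let $H_{\rm b}$ be the binary entropy. The chain rule over the steps of a cycle, together with concavity, gives $R(q)\le c(f(q))$, where
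$$c(f)=H_{\rm b}(f(1-e_1))-fH_{\rm b}(e_1)+f(1-e_1)\log m .$$
Long i.i.d. schedules followed by ones approach equality. Under the rate condition, the least transmission fraction is thus the smallest root of $c(f)=h_1+\dots+h_d$.

#### Integer dimensions do not suffice

Take three states with $(e_1,e_2,e_3)=(0,1,1)$ and $\gamma_0=1$. Silence sends every state to $1$. A transmission sends $2$ to $3$ and $3$ to $1$. It sends $1$ to $2$ with probability $m^{-2/3}$ and otherwise leaves it at $1$. Let
$$\mathbf A=\operatorname{diag}(m^{0.48},m^{0.06}),\qquad \mathbf B=\mathbf I.$$
All receptions occur in state $1$, so only the entry $F=\mathbf F_{11}$ matters.

For $s=1$, the schedule $011\cdots$ always has $\tau=2$, which gives $F=m^{-0.08}<1$.

For $s=2$, the schedule $111\cdots$ has $\tau=3$ with probability $m^{-2/3}$ and $\tau=1$ otherwise. This gives $F\le m^{-0.46}+m^{0.62-2/3}$, which is less than one for large $m$.

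Now test $0.99\,\mathbf h$ at $s=3/2$, so that $\rho=4/3$ and $\mathrm e^\theta=m^{0.6732}$. There are two kinds of admissible schedule.

- A schedule that starts with $0$ ends its cycle at one time $\tau\ge2$, with probability one.
- A schedule that starts with $1$ ends its cycle at one time $\tau\ge3$ with probability $m^{-2/3}$.

Under any law $Q$, some kind and some time $\tau$ together have mass at least $2^{-\tau}$, because these numbers sum to less than one. For large $m$ it follows that
$$F\ge2^{-7}m^{-4/3}\min\{\mathrm e^{2\theta},\ m^{-2/3}\mathrm e^{3\theta}\}\ge2^{-7}m^{0.013}>1 .$$
By Theorem IV.4(b), no policy stabilizes this plant, although it passes both integer tests.

## VII. Conclusion

We have characterized, up to the boundary, the linear plants that can be stabilized in $p$-th moment over an acknowledged action-dependent Markov packet-drop channel with at least two packet values. For mixing channels we have bracketed the threshold and, under the rate condition, found the least transmission fraction of policies with shared randomness. The boundary itself, packets with no payload, and the transmission fraction of non-mixing channels remain open. We have not attempted to minimize the moment bound or the complexity of the codes and convex programs.

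## References

[1] S. Bose and P. Tallapragada, "Control under action-dependent Markov packet drops: An event-triggered approach," arXiv:1912.03728, 2019.

[2] P. Tallapragada, M. Franceschetti, and J. Cortés, "Event-triggered second-moment stabilization of linear systems under packet drops," *IEEE Trans. Autom. Control*, 2018.

[3] D. Ward and N. C. Martins, "Optimal remote estimation over use-dependent packet-drop channels," arXiv:1605.00690, 2016.

[4] V. Jog, R. J. La, M. Lin, and N. C. Martins, "Channels, remote estimation and queueing systems with a utilization-dependent component: A unifying survey of recent results," arXiv:1905.04362, 2019.

[5] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[6] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, 2009.

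[7] K. You and L. Xie, "Minimum data rate for mean square stabilizability of linear systems with Markovian packet losses," *IEEE Trans. Autom. Control*, 2011.

[8] P. Minero, L. Coviello, and M. Franceschetti, "Stabilization over Markov feedback channels: The general case," *IEEE Trans. Autom. Control*, 2013.

[9] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link," Parts I and II, arXiv:cs/0601007 and cs/0610146, 2006.

[10] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, 2008.

[11] P. Minero and M. Franceschetti, "Anytime capacity of a class of Markov channels," *IEEE Trans. Autom. Control*, 2017.

[12] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, 2017.

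[13] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[14] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls: When time is information," arXiv:1804.00351.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, 1996.

[17] C. Bunte and A. Lapidoth, "On the listsize capacity with feedback," arXiv:1311.0195.

[18] K. J. Falconer, "The Hausdorff dimension of self-affine fractals," *Math. Proc. Cambridge Philos. Soc.*, 1988.

[19] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, 1975.

[20] T. Yamamoto, "On the extreme values of the roots of matrices," *J. Math. Soc. Japan*, 1967.

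## Appendix: Proofs of Auxiliary Results

**Proof of Lemma III.2.** Take $N$ so large that $H\|\mathbf F^N\|_1\le1/2$. Consider a run in which the groups continue forever, and discard the values of the control bits. In this run, the other messages' codewords are independent of the true codeword and the outputs. Let $T_g$ be the end of group $g$, and let $\mathcal B_g$ be the event that its test fails.

Fix the outputs and the true codeword. Let $\overline{\mathcal L^\alpha}$ be the mean of $\mathcal L^\alpha$ for an independent codeword. By Markov's inequality, a given rival is at least as likely as the true message with probability at most $\overline{\mathcal L^\alpha}/\mathcal L^\alpha$. With $X=M\overline{\mathcal L^\alpha}/\mathcal L^\alpha$, a union bound over sets of $\Lambda$ rivals bounds the probability of $\mathcal B_g$ by
$$\min\{1,X^\Lambda\}\le X^\rho.$$

The probability of the outputs is $\mathcal L$ times the probabilities of the control cycles. Since $1-\alpha\rho=\alpha$, averaging $\mathcal LX^\rho$ over the true codeword gives
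$$M^\rho\big(\overline{\mathcal L^\alpha}\big)^{1+\rho}=M^\rho\prod_{\text{coded cycles}}m^{-1-\rho}\,\|W_i(\tau,j|\cdot)\|_{Q_i}.$$
Multiply by $\mathrm e^{\theta T_g}$ and sum over the outputs. Each coded cycle contributes the matrix $\mathbf F$, and each control cycle contributes a matrix of $1$-norm at most $H$. Thus
$$\mathbb E[\mathrm e^{\theta T_g};\mathcal B_g]\le M^\rho2^{-g}.$$
This also holds for $g=0$ if $\mathcal B_0$ is taken to be the sure event.

If the test first succeeds in group $g+1$, then $\mathcal B_g$ occurs and at most $N+1+\Lambda$ cycles follow $T_g$. Hence
$$\mathbb E\,\mathrm e^{\theta T}\le2H^{N+1+\Lambda}M^\rho+M^\rho2^{-g_{\max}}H^{\lceil\log_2M\rceil}.$$
The last term vanishes as $g_{\max}\to\infty$, and so does the mean time spent sending the message uncoded.

For a deterministic code, start with $2M$ messages. Fix a codebook for which $\mathbb E\,\mathrm e^{\theta T}$, summed over messages and initial states, is at most its ensemble mean. Then use only the better half of the messages. ∎

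**Proof of Lemma IV.1.** The function $V$ is monotone and satisfies
$$V(\boldsymbol\ell+c\mathbf 1)=V(\boldsymbol\ell)+c,\qquad \max\boldsymbol\ell\le V(\boldsymbol\ell)\le\max\boldsymbol\ell+\beta\log d.$$
Its gradient $\boldsymbol\pi$ is a probability vector with $\pi_l\le d_l/s$, where $s=s(\boldsymbol\ell)$, and equality holds at $l^*$. Its Hessian is $\beta^{-1}(\operatorname{diag}\boldsymbol\pi-\boldsymbol\pi\boldsymbol\pi^T)$. Spreading $\pi_l$ evenly over block $l$ gives $d$ weights that sum to one and are each at most $1/s$. Therefore
$$\sum_l\pi_lh^{(l)}\le\varphi(s)/s .$$

Suppose that $\max\boldsymbol\ell\ge D$. Since $D\ge K$, the positive part in step 4 has no effect. Let $T$ be the duration of the nominal code, and put
$$\Delta_l=(h^{(l)}+\varepsilon)T-1_{\{l=l^*\}}K/d_l,\qquad \Xi=V(\boldsymbol\ell+\boldsymbol\Delta)-V(\boldsymbol\ell)+\varepsilon T .$$
Monotonicity gives $\Xi\le(h_1+2\varepsilon)T$. Taylor's formula gives
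$$\Xi\le\Big(\frac{\varphi(s)}s+2\varepsilon\Big)T-\frac Ks+\frac{((h_1+\varepsilon)T+K)^2}{2\beta}.$$
Fix a cutoff $T_0$. Use the Taylor bound and (6) when $T\le T_0$, and the monotonicity bound otherwise. This yields
$$\mathbb E\,\mathrm e^{\tilde p\Xi}\le C_1\mathrm e^{-\tilde p\varepsilon K}\,\mathrm e^{\tilde p((h_1+\varepsilon)T_0+K)^2/(2\beta)}+\max\mathbb E[\mathrm e^{\bar\theta T};T>T_0].$$
The maximum is over finitely many codes, messages and initial states.

By (4), $U_{\nu+1}$ is bounded by a function of $\zeta_\nu$ whose mean $C_2\ge1$ is finite and does not depend on $K$ or $\beta$. Choose $K$, then $T_0$, then $\beta$, so that $\mathbb E\,\mathrm e^{\tilde p\Xi}\le1/(2HC_2)$. We have
$$V(\boldsymbol\ell_{\nu+1})\le b_\nu+(h_1+\varepsilon)T^{\rm h}+V(\boldsymbol\ell+\boldsymbol\Delta).$$
The independence of $\zeta_\nu$ and (5) then give $\mathbb E[\mathrm e^{\tilde p\varepsilon T_\nu}Y_{\nu+1}|\mathcal H_\nu]\le Y_\nu/2$.

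If instead $\max\boldsymbol\ell<D$, then $V(\boldsymbol\ell_{\nu+1})\le D+\beta\log d+b_\nu+(h_1+\varepsilon)T_\nu$. In this case (5) bounds the same conditional expectation by $CU_\nu$.

Let $\Sigma$ be the left side of (7). It is finite, because only $\nu\le k$ contribute. Combining the two cases and summing over $\nu$ gives
$$\Sigma\le Y_0+\tfrac12\Sigma+C\sum_\nu\mathbb E\big[\mathrm e^{\tilde p\varepsilon(k_\nu-k)}U_\nu;\ k_\nu\le k\big].$$
Here $U_0=1$, each $\zeta_{\nu-1}$ is independent of $k_\nu$, and the $k_\nu$ are distinct integers. The last sum is therefore at most $C_2/(1-\mathrm e^{-\tilde p\varepsilon})$, which proves (7). ∎

**Proof of Lemma IV.2.** We work conditionally on the stated event and use the Euclidean norm. Write $\mathbf v=\mathbf v_k$, and let $\xi$ collect $\omega$ and all other noise vectors. The probability of $\eta$ given $(\xi,\mathbf v)$ does not depend on $\mathbf v$. So $\xi$ and $\mathbf v$ remain independent, and $\mathbf v$ has a bounded density with bounded support.

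Let $y$ be the next $N$ outputs, and write $P=P_i(y|\sigma^\eta)$. The controls are functions of $\omega$ and the outputs. Hence
$$\mathbf x_{k+N+1}=\mathbf A^N\mathbf v+\mathbf g(\xi,y)$$
for some function $\mathbf g$. Put $\psi=1+|\mathbf A^N\mathbf v+\mathbf g|$. For fixed $\xi$ and $y$, Hölder's inequality applied to $P^\alpha=(P\psi^p)^\alpha\psi^{-p\alpha}$ gives
$$(\mathbb E_{\mathbf v}P^\alpha)^{1+\rho}\le\mathbb E_{\mathbf v}[P\psi^p]\,(\mathbb E_{\mathbf v}\psi^{-s})^\rho .$$
Average over $\xi$ using Jensen's inequality, and sum over $y$. This gives
$$Z_N^i(\mu)\le\mathbb E(1+|\mathbf x_{k+N+1}|)^p\cdot\sup_{\mathbf g}(\mathbb E_{\mathbf v}\psi^{-s})^\rho .$$
The first factor is bounded in $N$, because the conditioning event has positive probability.

Let $\varsigma_1\ge\dots\ge\varsigma_d$ be the singular values of $\mathbf A^N$. In the corresponding orthonormal coordinates,
$$\psi^{-s}\le\prod_l(1+|\varsigma_lv_l+g_l|)^{-s_l}.$$
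Over a fixed bounded interval, the integral of $(1+|\varsigma v+g|)^{-1}$ is at most $C\log(2+\varsigma)/(1+\varsigma)$, uniformly in $g$. Since $0\le s_l\le1$, Jensen's inequality gives
$$\mathbb E_{\mathbf v}\psi^{-s}\le C\prod_l\Big(\frac{\log(2+\varsigma_l)}{1+\varsigma_l}\Big)^{s_l}.$$
Yamamoto's theorem [20] states that $\varsigma_l^{1/N}\to|\lambda_l|$. The right side is therefore $\mathrm e^{-N\varphi(s)+o(N)}$. ∎

**Proof of Lemma IV.3.** Choose $\theta<\theta'<\theta''$ such that the hypothesis still holds for $\theta''$. Define
$$X_i=\inf_\mu\sum_{N\ge0}\mathrm e^{\theta''N}Z_N^i(\mu)\in[1,\infty),$$
where $\mu$ ranges over laws on strategies proper from $i$. Take $\mu$ within $1/2$ of the infimum, and let $Q_i$ be the law of its schedule.

Every output string is either $\varnothing^N$ or of the form $\eta y$ with $\eta=\varnothing^{\tau-1}(c,j)$. Put $a_\eta=\|P_i(\eta|\cdot)\|_\mu$. If $a_\eta>0$, tilt $\mu$ by the density $(P_i(\eta|\sigma)/a_\eta)^\alpha$, and let $\mu^\eta$ be the resulting law of $\sigma^\eta$. It is supported on strategies proper from $j$, and
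$$\|P_i(\eta y|\cdot)\|_\mu=a_\eta\|P_j(y|\cdot)\|_{\mu^\eta}.$$
Consequently,
$$X_i+\tfrac12\ge\sum_{N\ge0}\mathrm e^{\theta''N}\|S_i(N|\cdot)\|_{Q_i}+\sum_{\tau,c,j}\mathrm e^{\theta''\tau}a_\eta X_j . \tag{12}$$

For fixed $(\tau,j)$, we have $\sum_ca_\eta^\alpha=\mathbb E_{Q_i}W_i(\tau,j|w)^\alpha$. Convexity then gives
$$\sum_ca_\eta\ge m^{-\rho}\|W_i(\tau,j|\cdot)\|_{Q_i}.$$
The term $N=0$ in (12) equals one, so
$$\sum_jX_j\,\mathbf F(\rho,\theta'',Q)_{ji}\le X_i-\tfrac12 .$$
It follows that $\operatorname{spr}\mathbf F(\rho,\theta,Q)<1$.

It remains to obtain finite support and the required outage exponent. By (12),
$$\mathbb E_{Q_i}\sum_N\big(\mathrm e^{\theta'N}S_i(N|w)\big)^\alpha<\infty.$$
So $\sup_N\mathrm e^{\theta'N}S_i(N|w)$ is almost surely finite. Condition $Q_i$ on this supremum being at most $C_3$. The entries of $\mathbf F$ grow by at most a factor that tends to one as $C_3\to\infty$.

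Next, group the remaining schedules by their first $N$ letters, and move the mass of each group to one of its members. The terms of $\mathbf F(\rho,\theta,Q)$ with $\tau\le N$ do not change. The others sum to at most $C_3\sum_{\tau>N}\mathrm e^{\theta\tau-\theta'(\tau-1)}$. For large $C_3$ and then large $N$, the spectral radius stays below one. Every schedule retained lies in $\mathcal W_i$ and has $\chi_i\ge\theta'>\theta$. ∎
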